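# Prescribed eigenvalues and Malyshev's formula with operator parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex $n\times n$ matrix and let $p$ be the monic polynomial whose roots are $k\le n$ prescribed numbers. Bounds of Malyshev type for the spectral norm distance from $A$ to the matrices with these eigenvalues can be read as the smallest singular value of $A-cI$, where $c$ is a matrix with $p(c)=0$. This paper evaluates the supremum of that quantity when $c$ ranges over unital $C^*$-algebras.

If singular values are counted by a rank function, the supremum is the *many-copy distance*. This is the infimal norm needed to give $A\oplus\cdots\oplus A$ the prescribed eigenvalues once per copy, up to an arbitrarily small fraction, with Jordan chains counted up to the prescribed length. If singular values are defined by low-rank factorization, the supremum is the distance itself. Both formulas hold for all $A$ and $p$. The two distances can differ, and matrix parameters of any size can miss both by a factor arbitrarily close to $\sqrt k/2$.

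## 1. Introduction

Let $A\in\mathbb C^{n\times n}$. In 1999, Malyshev [14] showed that the spectral norm distance from $A$ to the matrices having $\lambda$ as a multiple eigenvalue is
$$\max_{\gamma\ge0}\ s_{2n-1}\begin{bmatrix}A-\lambda I&\gamma I\\0&A-\lambda I\end{bmatrix},$$
where $s_1\ge s_2\ge\cdots$ are the singular values. Ikramov and Nazari [8] went on to a triple eigenvalue, and Gracia [7] and Lippert [12] treated two prescribed eigenvalues.

For a list $\Lambda=(\lambda_1,\dots,\lambda_k)$ with $k\le n$, the corresponding lower bound is
$$\sup_\gamma s_\kappa(Q_A(\gamma)),\qquad \kappa=nk-k+1.\tag{1}$$
Here $Q_A(\gamma)$ is block upper triangular, with diagonal blocks $A-\lambda_jI$ and blocks $\gamma_{ij}I$ above the diagonal. Lippert [13] found that the construction of an optimal perturbation can fail for $k\ge3$. Mengi [15] and Kressner, Mengi, Nakić and Truhar [10] proved formulas of this type under multiplicity and linear independence assumptions. Kokabifar, Loghmani and Karbassi [9] gave an explicit construction for nonnormal $A$, assuming that the extremal singular value is simple and the superdiagonal parameters are nonzero. They left the other cases open.

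This paper determines what the bound (1) computes once its parameters are allowed to be operators. No assumption is made on $A$ or $\Lambda$.

Let $\mu_1,\dots,\mu_r$ be the distinct members of $\Lambda$, with multiplicities $k_1,\dots,k_r$. For a square matrix $T$, put
$$p(z)=\prod_{j=1}^k(z-\lambda_j),\qquad \nu_i(T)=\dim\ker(T-\mu_iI)^{k_i}.$$
The usual distance is
$$\rho=\min\{\|\Delta\|:\ \nu_i(A+\Delta)\ge k_i\ \text{ for all } i\}.$$
Let $A_m$ be the direct sum of $m$ copies of $A$. The *many-copy distance* $\rho_\infty$ is the infimum of the numbers $\varepsilon$ with the following property: for every $\delta>0$ there are $m\ge1$ and $\Delta\in\mathbb C^{nm\times nm}$ such that
$$\|\Delta\|\le\varepsilon,\qquad \nu_i(A_m+\Delta)\ge(1-\delta)k_im\quad\text{for all } i.\tag{2}$$
Both distances involve only ordinary matrices, and $\rho_\infty\le\rho$.

Now let $\mathcal B$ be a nonzero unital $C^*$-algebra. For rectangular matrices over $\mathcal B$, write $Y\precsim Z$ if $Y$ is a norm limit of products $UZV$. A *rank function*, or dimension function in the sense of Cuntz [5], is a nonnegative function on these matrices such that
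$$\operatorname{rk}1=1,\qquad \operatorname{rk}(Y\oplus Z)=\operatorname{rk}Y+\operatorname{rk}Z,\qquad Y\precsim Z\ \Rightarrow\ \operatorname{rk}Y\le\operatorname{rk}Z.$$
For $c\in\mathcal B$ with $p(c)=0$, define
$$Q=Q_A(c)=A\otimes1-I_n\otimes c\in\mathcal B^{n\times n}.$$
The smallest singular value of $Q$ can be defined by counting or by factorization:
$$\sigma_{\rm rk}(c)=\inf\{\varepsilon\ge0:\ \operatorname{rk}(Q^*Q-\varepsilon^2)_+\le n-1\},$$
$$\sigma_{\mathcal B}(c)=\inf\{\|Q-UY\|:\ U\in\mathcal B^{n\times(n-1)},\ Y\in\mathcal B^{(n-1)\times n}\}.$$
The subscript $+$ denotes the positive part.

Take $\mathcal B=\mathbb C^{k\times k}$ with its normalized rank, and let $c$ be triangular with diagonal $\Lambda$ and upper entries $-\gamma_{ij}$. Then $Q_A(c)$ is a rearrangement of $Q_A(\gamma)$, and both numbers equal $s_\kappa(Q_A(\gamma))$. Smaller triangular matrices give the bounds that come from sublists of $\Lambda$.

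The main result, Theorem 4.4, states that
$$\rho_\infty=\sup_{\mathcal B,\ \operatorname{rk},\ p(c)=0}\sigma_{\rm rk}(c)\qquad\text{and}\qquad\rho=\sup_{\mathcal B,\ p(c)=0}\sigma_{\mathcal B}(c).$$
Section 6 shows that the first formula is false if only rank functions coming from traces are allowed. It therefore depends on the existence of quasitraces that are not traces. Their existence, which refutes a conjecture attributed to Kaplansky, was first shown in [16]; see also [17]. That result is not used here, since the proof constructs the algebras it needs.

Three ideas are borrowed. The use of Euler classes to obstruct comparison in $C^*$-algebras is due to Villadsen [19]. Topological methods for systems of quadratic inequalities were developed by Agrachev and others; see [1]. The matrices of Section 4 are Livšic's triangular models; see [3].

## 2. Lower bounds for the two distances

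For positive matrices over $\mathcal B$, it is standard that $a\le b$ implies $a\precsim b$, and that $a\precsim a^3$ [18, Section 2]. These facts give a form of Weyl's inequality.

**Lemma 2.1.** *If $\|Q-Q'\|<\varepsilon$, then $(Q^*Q-\varepsilon^2)_+\precsim Q'$.*

**Proof.** For every $s>0$,
$$Q^*Q\le(1+s)\|Q-Q'\|^2+(1+s^{-1})Q'^*Q'.$$
Taking $s$ small, we find that $h=Q^*Q-\varepsilon^2$ satisfies $h\le KQ'^*Q'$ for some constant $K$. Hence
$$h_+\precsim h_+^3=h_+hh_+\le Kh_+Q'^*Q'h_+\precsim Q'.\qquad\square$$

**Lemma 2.2.** *Let $T\in\mathbb C^{N\times N}$ and an integer $t\ge0$ satisfy $\nu_i(T)\ge tk_i$ for all $i$. If $p(c)=0$, then $Q_T(c)\precsim I_{N-t}$.*

**Proof.** Choose a $T$-invariant subspace of dimension $tk_i$ inside each $\ker(T-\mu_iI)^{k_i}$. After a similarity, $T$ is block upper triangular, and its leading block $T_1$ is the restriction of $T$ to the sum of these subspaces.

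By the Gerstenhaber–Hesselink theorem [4, Section 6.2], closures of nilpotent similarity classes are ordered by dominance of their Jordan partitions. In particular, a matrix of order $tk_i$ whose $k_i$th power vanishes is a limit of nilpotent matrices with $t$ Jordan blocks of order $k_i$. The conclusion of the lemma is preserved under limits. We may therefore assume that $T_1$ is similar to $t$ copies of the companion matrix of $p$.

The Smith form then gives a unimodular polynomial matrix $V(z)$ such that $t$ columns of $(T_1-zI)V(z)$ are divisible by $p(z)$. The matrix $V(c)\oplus I$ is invertible over $\mathcal B$, and $Q_T(c)(V(c)\oplus I)$ has $t$ zero columns. Thus $Q_T(c)$ factors through $\mathcal B^{N-t}$. $\square$

**Corollary 2.3.** *If $p(c)=0$, then $\sigma_{\mathcal B}(c)\le\rho$, and $\sigma_{\rm rk}(c)\le\rho_\infty$ for every rank function.*

**Proof.** Note that $\|Q_{A+\Delta}(c)-Q_A(c)\|=\|\Delta\|$. The first inequality follows from Lemma 2.2 with $t=1$.

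Let $\varepsilon>\rho_\infty$ and $0<\delta<1$. Choose $m$ and $\Delta$ satisfying (2) with $\|\Delta\|<\varepsilon$. By taking direct sums, we can make $m$ arbitrarily large. Put $t=\lfloor(1-\delta)m\rfloor$. Since $Q_{A_m}(c)=Q^{\oplus m}$, the two lemmas give
$$m\operatorname{rk}(Q^*Q-\varepsilon^2)_+\le\operatorname{rk}Q_{A_m+\Delta}(c)\le nm-t.$$
Divide by $m$, let $m\to\infty$, and then let $\delta\to0$. This gives $\sigma_{\rm rk}(c)\le\varepsilon$. $\square$

## 3. Properties of $Q_A(c)$ over a product of Grassmannians

For a single matrix, one vector on which $Q$ is large says nothing about its small singular values. This section shows that a continuous family of such vectors does bound them from below, provided that it is defined over a suitable space.

**Definition 3.1.** Let $N=nm$ and $1\le t\le N$. Let $\Omega$ be the compact manifold of all $k$-tuples $x=(S_1,\dots,S_k)$ of $t$-dimensional subspaces of $\mathbb C^N$. Put
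$$\mathcal H_x=S_1\oplus\cdots\oplus S_k,$$
where the sum is external and orthogonal, and let $\mathcal E_x$ be the dual Hilbert space. Denote by $\mathcal B_{m,t}$ the $C^*$-algebra of continuous endomorphisms of the vector bundle $\mathcal E$.

An element $c\in\mathcal B_{m,t}$ with $p(c)=0$ is an *$\varepsilon$-witness* if $\mathcal E^{\oplus N}$ has a continuous, nowhere zero section $\xi$ such that
$$\|Q_{A_m}(c(x))\,\xi(x)\|\ge\varepsilon\|\xi(x)\|\qquad\text{for all }x\in\Omega.\tag{3}$$

**Lemma 3.2.** *Let $\xi$ be a continuous section of $\mathcal E^{\oplus N}$ and let $Y\in\mathcal B_{m,t}^{(N-t)\times N}$. Then $Y(x)\xi(x)=0$ for some $x\in\Omega$.*

**Proof.** The case $t=N$ is trivial. Otherwise, $Y\xi$ is a section of $\mathcal E^{\oplus(N-t)}$. This bundle has complex rank $kt(N-t)$, which is the complex dimension of $\Omega$.

Another section is obtained by restricting the last $N-t$ coordinate functionals of $\mathbb C^N$ to each $S_j$. It vanishes only at $S_1=\cdots=S_k=\mathbb C^t\oplus0$. Near this point each $S_j$ is the graph of an $(N-t)\times t$ matrix, and in these coordinates the section is the identity map. The Euler number of the bundle is therefore $1$, so every continuous section has a zero. $\square$

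The next lemma is a standard consequence of the Hahn–Banach theorem for ordered groups.

**Lemma 3.3.** *Suppose that $\mathcal B$ has a rank function. Let $h$ be a matrix over $\mathcal B$ such that $\operatorname{rk}h<\omega$ for every rank function. Then $h^{\oplus m}\precsim I_{\lfloor\omega m\rfloor}$ for all large $m$.*

**Proof.** Identify $Y$ and $Z$ when $Y\precsim Z\precsim Y$, and form the Grothendieck group under $\oplus$, as in [5]. Order it by setting $[Y]\le[Y']$ when $Y\oplus Z\precsim Y'\oplus Z$ for some $Z$. The class $[1]$ is an order unit, and the states of the group are the rank functions.

In a nonzero partially ordered abelian group with order unit $u$, the maximum of $f(g)$ over all states $f$ equals $\inf\{a/b:\ a,b\in\mathbb Z,\ b\ge1,\ bg\le au\}$ [6, Proposition 4.7]. Hence there are integers $a\ge0$ and $b\ge1$ with $a/b<\omega$, and a matrix $Z$, such that
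$$h^{\oplus b}\oplus Z\precsim I_a\oplus Z.$$
Iteration gives $h^{\oplus jb}\oplus Z\precsim I_{ja}\oplus Z$ for every $j$. If $Z$ has $l$ columns, it follows that $h^{\oplus m}\precsim I_{a\lceil m/b\rceil+l}$. For large $m$, the last index is at most $\lfloor\omega m\rfloor$. $\square$

**Corollary 3.4.**

1. *If $c\in\mathcal B=\mathcal B_{1,1}$ is an $\varepsilon$-witness, then $\sigma_{\mathcal B}(c)\ge\varepsilon$.*
2. *Let $L\ge2$ be an integer. Suppose that for every positive multiple $m$ of $L$ there is an $\varepsilon$-witness $c_m\in\mathcal B_{m,m-m/L}$, and that $\sup_m\|c_m\|<\infty$. Let $\mathcal B=\prod_m\mathcal B_{m,m-m/L}$ be the algebra of bounded sequences, and let $c=(c_m)$. Then for every $0\le\varepsilon_0<\varepsilon$ there is a rank function on $\mathcal B$ with $\sigma_{\rm rk}(c)\ge\varepsilon_0$.*

**Proof.** For the first part, let $U$ and $Y$ be as in the definition of $\sigma_{\mathcal B}$. Choose $x$ with $Y(x)\xi(x)=0$. At this point $(Q-UY)\xi=Q\xi$, so (3) gives $\|Q-UY\|\ge\varepsilon$.

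For the second part, note that $\mathcal B$ has finite-dimensional representations and hence has rank functions. Put
$$h=(Q^*Q-\varepsilon_0^2)_+,\qquad \omega=n-1+1/L.$$
Suppose that $\operatorname{rk}h<\omega$ for every rank function. Take a large multiple $m$ of $L$ and put $t=m-m/L$, so that $\omega m=N-t$. By Lemma 3.3 there are $U$ and $Y$, where $Y$ has $N-t$ rows, such that
$$\|h^{\oplus m}-UY\|<\varepsilon^2-\varepsilon_0^2.$$

Pass to the $m$th factor of $\mathcal B$, and let $\xi$ be the section belonging to $c_m$. Lemma 3.2 gives a point at which $Y\xi=0$. At that point,
$$(\varepsilon^2-\varepsilon_0^2)\|\xi\|^2>\langle h^{\oplus m}\xi,\xi\rangle\ge\|Q_{A_m}(c_m)\xi\|^2-\varepsilon_0^2\|\xi\|^2,$$
which contradicts (3).

Thus some rank function has $\operatorname{rk}h\ge\omega>n-1$. Since $\operatorname{rk}(Q^*Q-s^2)_+$ is nonincreasing in $s\ge0$, we obtain $\sigma_{\rm rk}(c)\ge\varepsilon_0$. $\square$

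## 4. Construction of the perturbation and of the parameter

We now show that either some point of $\Omega$ yields a small perturbation, or all the points together yield a witness. Every constant must be independent of $m$ and $t$.

Adding the same scalar to $A$, $\Lambda$ and $c$ changes none of the quantities under study. We may therefore assume that $\operatorname{Re}\lambda_j>0$ for all $j$.

For $x\in\Omega$, let $X_j:S_j\to\mathbb C^N$ be the inclusion multiplied by $\sqrt{2\operatorname{Re}\lambda_j}$. Define $X:\mathcal H_x\to\mathbb C^N$ and $C:\mathcal H_x\to\mathcal H_x$ by
$$X=[X_1,\dots,X_k],\qquad C=\begin{bmatrix}\lambda_1I&X_1^*X_2&\cdots&X_1^*X_k\\&\lambda_2I&\ddots&\vdots\\&&\ddots&X_{k-1}^*X_k\\0&&&\lambda_kI\end{bmatrix}.$$
Both depend continuously on $x$, and their norms are bounded in terms of $\Lambda$ alone. The triangular form gives
$$p(C)=0,\qquad \nu_i(C)=tk_i,\qquad C+C^*=X^*X.\tag{4}$$

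**Lemma 4.1.** *There is a constant $K_0$, depending only on $\Lambda$, such that*
$$\|v\|\le K_0\sum_{j=0}^{k-1}\|XC^jv\|\qquad\text{for all }v\in\mathcal H_x.$$

**Proof.** By (4), the derivative of $\|e^{-sC}v\|^2$ with respect to $s$ is $-\|Xe^{-sC}v\|^2$. Since $e^{-sC}\to0$ as $s\to\infty$,
$$\|v\|^2=\int_0^\infty\|Xe^{-sC}v\|^2\,ds.$$
Hermite interpolation at $\Lambda$ gives $e^{-sC}=\sum_{j<k}g_j(s)C^j$. The functions $g_j$ depend only on $\Lambda$. They are linear combinations of functions $s^ae^{-s\mu_i}$, so they lie in $L^2(0,\infty)$. The triangle inequality in $L^2$ completes the proof. $\square$

Fix $0<\varepsilon<\varepsilon'$, and consider the Hermitian operator
$$\Phi_x=(A_mX-XC)^*(A_mX-XC)-\varepsilon^2X^*X$$
on $\mathcal H_x$.

**Lemma 4.2.** *There is $\eta>0$, depending only on $\|A\|$, $\Lambda$, $\varepsilon$ and $\varepsilon'$, with the following property. If some $\Phi_x$ has at most $b$ eigenvalues greater than $\eta$, then there is $\Delta\in\mathbb C^{N\times N}$ with*
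$$\|\Delta\|\le\varepsilon',\qquad \nu_i(A_m+\Delta)\ge tk_i-kb\quad\text{for all }i.$$

**Proof.** Let $\mathcal K_0$ be the spectral subspace of $\Phi_x$ for $(-\infty,\eta]$, and put
$$\mathcal K=\{v:\ C^jv\in\mathcal K_0\ \text{ for }0\le j<k\}.$$
This subspace has codimension at most $kb$. It is $C$-invariant because $p(C)=0$. Every $v\in\mathcal K$ satisfies
$$\|(A_mX-XC)v\|^2\le\varepsilon^2\|Xv\|^2+\eta\|v\|^2,\tag{5}$$
and therefore
$$\|XCv\|\le(\|A\|+\varepsilon)\|Xv\|+\sqrt\eta\,\|v\|.$$

Apply the last inequality successively to $v,Cv,\dots,C^{k-2}v$, and use Lemma 4.1. This gives
$$\|v\|\le K_1\big(\|Xv\|+\sqrt\eta\,\|v\|\big)\qquad(v\in\mathcal K),$$
where $K_1$ depends only on $\|A\|$, $\Lambda$ and $\varepsilon$. Choose $\eta$ so that
$$K_1\sqrt\eta\le\tfrac12,\qquad \varepsilon^2+4K_1^2\eta\le\varepsilon'^2.$$
Then $\|v\|\le2K_1\|Xv\|$ on $\mathcal K$. In particular, $X$ is injective on $\mathcal K$, and (5) gives $\|(A_mX-XC)v\|\le\varepsilon'\|Xv\|$ there.

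Using the Moore–Penrose inverse, define
$$\Delta=-(A_mX-XC)|_{\mathcal K}\,(X|_{\mathcal K})^\dagger.\tag{6}$$
Then $\|\Delta\|\le\varepsilon'$, and $(A_m+\Delta)X=XC$ on $\mathcal K$. Hence $X$ maps $\mathcal K\cap\ker(C-\mu_iI)^{k_i}$ injectively into $\ker(A_m+\Delta-\mu_iI)^{k_i}$. By (4), the first of these spaces has dimension at least $tk_i-kb$. $\square$

**Lemma 4.3.** *Let $\eta,\theta>0$. Suppose that every $\Phi_x$ has at least $\theta t$ eigenvalues greater than $\eta$. Then $\mathcal B_{m,t}$ contains an $\varepsilon$-witness whose norm is bounded in terms of $\|A\|$, $\Lambda$, $\varepsilon$, $\eta$ and $\theta$ only.*

**Proof.** We have $\|\Phi_x\|\le K_2$, where $K_2>0$ depends only on $\|A\|$, $\Lambda$ and $\varepsilon$. Put
$$\beta=\frac{\theta\eta^2}{kK_2},\qquad G_x=(\Phi_x)_++\beta I.$$
Since $\dim\mathcal H_x=kt$,
$$\operatorname{tr}(\Phi_xG_x)=\operatorname{tr}(\Phi_x)_+^2+\beta\operatorname{tr}\Phi_x\ge\theta t\eta^2-\beta K_2kt=0.\tag{7}$$

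The operators
$$\widetilde X=XG_x^{1/2},\qquad \widetilde C=G_x^{-1/2}CG_x^{1/2}$$
depend continuously on $x$. Define $c(x)\varphi=\varphi\circ\widetilde C$ for $\varphi\in\mathcal E_x$. Then $p(c)=0$ and
$$\|c(x)\|\le\|C\|\sqrt{1+K_2/\beta}.$$

Identify $\mathcal E_x^{\oplus N}$ with the linear maps $\mathcal H_x\to\mathbb C^N$, equipped with the Frobenius norm. Take $\xi(x)=\widetilde X$, which is never zero. Then
$$Q_{A_m}(c(x))\xi(x)=A_m\widetilde X-\widetilde X\widetilde C=(A_mX-XC)G_x^{1/2}.$$
Consequently,
$$\|Q_{A_m}(c(x))\xi(x)\|^2-\varepsilon^2\|\xi(x)\|^2=\operatorname{tr}(\Phi_xG_x),$$
and (7) gives (3). $\square$

These constructions combine into the main result.

**Theorem 4.4.** *Let $A\in\mathbb C^{n\times n}$, and let $\Lambda$ be any list of $k\le n$ complex numbers, with repetitions allowed.*

1. *The many-copy distance satisfies*
$$\rho_\infty=\sup\sigma_{\rm rk}(c),$$
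*where the supremum is over all unital $C^*$-algebras, all their rank functions, and all their elements $c$ with $p(c)=0$.*
2. *The distance satisfies*
$$\rho=\sup\sigma_{\mathcal B}(c),$$
*where the supremum is over all unital $C^*$-algebras $\mathcal B$ and all $c\in\mathcal B$ with $p(c)=0$. The single algebra $\mathcal B_{1,1}$ suffices.*

**Proof.** Corollary 2.3 bounds each supremum by the corresponding distance. For the reverse inequalities we may assume that the distance is positive.

*Part 1.* Let $0<\varepsilon_0<\varepsilon<\varepsilon'<\rho_\infty$, and take $\eta$ from Lemma 4.2. By the definition of $\rho_\infty$, there is an integer $L\ge3$ such that no $m$ and $\Delta$ satisfy
$$\|\Delta\|\le\varepsilon',\qquad \nu_i(A_m+\Delta)\ge(1-2/L)k_im\quad\text{for all }i.\tag{8}$$

Let $m$ be a multiple of $L$ and let $t=m-m/L$. Suppose that some $\Phi_x$ has at most $m/(kL)$ eigenvalues greater than $\eta$. Lemma 4.2 then gives a perturbation of norm at most $\varepsilon'$ with
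$$\nu_i(A_m+\Delta)\ge tk_i-m/L\ge(1-2/L)k_im.$$
This perturbation satisfies (8), which is impossible.

Lemma 4.3 therefore applies with $\theta=1/(kL)$. It gives $\varepsilon$-witnesses $c_m$ whose norms are bounded independently of $m$. By Corollary 3.4, the supremum is at least $\varepsilon_0$. Now let $\varepsilon_0$ tend to $\rho_\infty$.

*Part 2.* Let $0<\varepsilon<\varepsilon'<\rho$ and $m=t=1$. By Lemma 4.2 with $b=0$, every $\Phi_x$ has an eigenvalue greater than $\eta$. Lemma 4.3 with $\theta=1$ gives an $\varepsilon$-witness $c\in\mathcal B_{1,1}$, and Corollary 3.4 gives $\sigma_{\mathcal B_{1,1}}(c)\ge\varepsilon$. Now let $\varepsilon$ tend to $\rho$. $\square$

**Remark 4.5.** In Part 2, each $c(x)$ acts on a $k$-dimensional space and has eigenvalues $\Lambda$. By Schur's theorem, $Q_A(c(x))$ is unitarily equivalent to one of the classical matrices $Q_A(\gamma)$. Thus these matrices are enough to recover $\rho$, provided that their low-rank approximations must be factored continuously over $\Omega$.

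## 5. Conclusion

For every $A$ and $\Lambda$,
$$\sup_\gamma s_\kappa(Q_A(\gamma))\le\rho_\infty\le\rho.$$
Theorem 4.4 expresses both distances as suprema of the smallest singular value of $A-cI$ over operator roots $c$ of $p$. Whenever the classical bound is exact, all three numbers coincide. The next section shows that each inequality can be strict.

The theorem is a characterization and does not supply an efficient algorithm. The suprema are not asserted to be attained, and the rank function in Part 1 is obtained nonconstructively. Whether $\rho_\infty=\rho$ always holds for $k=3$ or $k=4$ is not decided here.

## 6. Applications and examples

Both examples use one family of matrices. Let $W_1,\dots,W_k:\mathbb C^2\to\mathbb C^d$ be isometries and let $R\ge1$. Put $\lambda_j=jR^2$ and
$$A=\begin{bmatrix}0&W_1&\cdots&W_k\\R^3W_1^*&\lambda_1I_2&&\\\vdots&&\ddots&\\R^3W_k^*&&&\lambda_kI_2\end{bmatrix}.\tag{9}$$
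Number the blocks $0,\dots,k$. After reordering coordinates, $A_m$ has the same form with $I_m\otimes W_j$ in place of $W_j$, and we keep the same notation for it.

**Lemma 6.1.** *Let $\|\Delta\|\le\sqrt k$, and let $v=(v_0,\dots,v_k)$ be a unit eigenvector of $A_m+\Delta$ for $\lambda_j$. Then*
$$v_l=O(R^{-1})\quad(l\ne j),\qquad v_j=-W_j^*\Delta_{0j}v_j+O(R^{-1}),$$
*with constants depending only on $k$.*

**Proof.** Put $y=(A_m-\lambda_jI)v=-\Delta v$, so that $\|y\|\le\sqrt k$. Block row $0$ reads
$$-\lambda_jv_0+\sum_{l\ge1}W_lv_l=y_0,$$
and gives $v_0=O(R^{-2})$. For $l\ne0,j$, block row $l$ then gives $v_l=O(R^{-1})$. Block row $j$ gives $W_j^*v_0=O(R^{-3})$. Multiplying row $0$ by $W_j^*$ yields $v_j=W_j^*y_0+O(R^{-1})$. Finally, $y_0=-\Delta_{0j}v_j+O(R^{-1})$. $\square$

**The limits of matrix parameters.** Call a rank function *tracial* if, for some tracial state $\tau$, it is given on positive matrices by $\operatorname{rk}a=\lim_j(\operatorname{Tr}\otimes\tau)(a^{1/j})$. The normalized rank on a matrix algebra of any size is tracial.

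**Example 6.2.** Let $k\ge2$, $d=2$ and $W_j=I_2$ in (9). Then
$$\sqrt{k/2}-O(R^{-1})\le\rho_\infty\le\rho\le\sqrt{k/2},\tag{10}$$
whereas
$$\sigma_{\rm rk}(c)\le\sqrt2\quad\text{whenever }p(c)=0\text{ and }\operatorname{rk}\text{ is tracial}.\tag{11}$$

For the upper bound in (10), take $f_j=(\cos(\pi j/k),\sin(\pi j/k))^T$. Set $\Delta_{0j}=-f_jf_j^*$ for $j\ge1$, and let all other blocks vanish. The vector with $f_j$ in block $j$ and zeros elsewhere is an eigenvector of $A+\Delta$ for $\lambda_j$. Moreover, $\|\Delta\|^2=\|\sum_jf_jf_j^*\|=k/2$.

For the lower bound, let $\Delta$ satisfy (2) with $\varepsilon\le\sqrt k$. By Lemma 6.1, each $\Delta_{0j}$ with $j\ge1$ has at least $(1-\delta)m$ singular values that are at least $1-O(R^{-1})$. Block row $0$ has $2m$ rows, so
$$2m\varepsilon^2\ge\sum_{j=1}^k\|\Delta_{0j}\|_F^2\ge k(1-\delta)m\,\big(1-O(R^{-1})\big).$$
Letting $\delta\to0$ proves (10).

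The proof of (11) is a moment argument, in the spirit of the one used by Kwan and Wigderson [11] for the inertia bound of a graph. Pass to the finite von Neumann algebra generated by the GNS representation of $\tau$. Let $e_j$ be the spectral idempotents of $c$, and let $q_j$ be their range projections. Since $q_je_j=e_j$ and $e_jq_j=q_j$, we have $\sum_j\tau(q_j)=\sum_j\tau(e_j)=1$. Hence
$$P=0\oplus(I_2\otimes q_1)\oplus\cdots\oplus(I_2\otimes q_k)$$
has trace $2$.

Because $cq_j=\lambda_jq_j$, the only nonzero blocks of $QP$ are the blocks $I_2\otimes q_j$ in row $0$. Thus $PQ^*QP$ also has trace $2$, and its spectral projection for $(2,\infty)$ has trace at most $1$. Removing this projection from $P$ leaves a projection $P'$ of trace at least $1$ with $\|QP'\|\le\sqrt2$. The matrix $Q'=Q(1-P')$ has rank at most $n-1$, so Lemma 2.1 gives (11).

As $R\to\infty$, the ratio of (10) to the bound in (11) tends to $\sqrt k/2$. For $k\ge5$, therefore, the bound (1) cannot be made exact by using sublists of $\Lambda$ or by replacing the $\gamma_{ij}$ with matrices.

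**Quasitraces.** Given a rank function, the formula $a\mapsto\lim_{s\downarrow0}\operatorname{rk}(a-s)_+$ defines a lower semicontinuous one [18, Proposition 4.1]. This replacement does not change $\sigma_{\rm rk}$. Every lower semicontinuous rank function has the form $\lim_j\tau(a^{1/j})$ for a $2$-quasitrace $\tau$ [2, Theorem II.2.2].

Take $k=5$ and $R$ large in Example 6.2. Theorem 4.4 gives a rank function with $\sigma_{\rm rk}(c)>\sqrt2$, and by (11) its quasitrace is not a trace. Thus the existence of such quasitraces, established in [16], also follows from the formula for $\rho_\infty$ applied to one $12\times12$ matrix.

**One copy and many copies.** The last example shows that the two parts of Theorem 4.4 compute different numbers.

**Example 6.3.** Let $k=5$, $d=10$ and
$$Z_3=I_2,\qquad Z_4=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Z_5=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
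Choose the isometries so that
$$W_1^*W_l=\tfrac13I_2,\qquad W_2^*W_l=\tfrac13Z_l\qquad(l=3,4,5),$$
and so that all other pairs have orthogonal ranges. This is possible because the prescribed Gram matrix is block diagonally dominant, and hence positive semidefinite. We claim that $\rho_\infty\le1<\rho$ for all large $R$.

Let $\Delta'$ have the blocks $\Delta'_{0j}=-W_j$ for $j=1,2$, and let $\Delta''$ have the blocks $\Delta''_{0j}=-W_j$ for $j=3,4,5$. All other blocks are zero. Both perturbations have norm $1$, and $(A+\Delta')\oplus(A+\Delta'')$ has two independent eigenvectors for every $\lambda_j$. Hence $\rho_\infty\le1$.

Suppose that $\rho\le1$ along a sequence $R\to\infty$. Lemma 6.1 and compactness give a contraction $D=[D_1,\dots,D_5]$ and unit vectors $f_j\in\mathbb C^2$ with $f_j=-W_j^*D_jf_j$. Equality in the Cauchy–Schwarz inequality forces $D_jf_j=-W_jf_j$. A contraction preserves inner products between vectors whose norms it preserves. The five vectors $W_jf_j$ are therefore orthonormal.

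It follows that $f_1\perp f_l$ and $f_2\perp Z_lf_l$ for $l=3,4,5$. The first relations make $f_3,f_4,f_5$ multiples of one nonzero vector $g$. The second relations put $g$, $Z_4g$ and $Z_5g$ on one line. This is impossible, since $Z_4$ and $Z_5$ have no common eigenvector.

By Corollary 2.3, no rank function on any $C^*$-algebra makes $\sigma_{\rm rk}$ approach $\rho$ for this matrix.
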